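# Asymptotic normality of the randomized pairwise likelihood estimator in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazo, Karlis and Rau proved a central limit theorem for the randomized pairwise likelihood estimator in a fixed model. We extend it to models in which the numbers of variables and parameters may be nearly exponential in the sample size. Neither weak dependence between the variables nor concavity of the likelihood is assumed. We also determine when standard errors can still be computed from bivariate margins alone. Three examples show that the rate conditions are sharp.

**Contents.** 1 Introduction. 2 Framework and assumptions. 3 Asymptotic results. 4 Examples and sharpness. A Proofs of the theorems. B Proofs of the propositions. C Proofs of the lemmas in Section A.

## 1 Introduction

The pairwise likelihood of $n$ observations of $d$ variables has $nd(d-1)/2$ terms. Mazo, Karlis and Rau (2024), hereafter MKR, reduce its cost by keeping each term independently with probability $\pi$. Their main result, Theorem 3, states that in a fixed model with $\pi\to0$,
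$$\sqrt{n\pi}\,(\hat\theta-\theta_0)\to N(0,S^{-1}),$$
where $S$ involves only bivariate margins. They assume that
$$\mathrm E\,\Phi_a^4\exp\Big(-n\pi\kappa\Big/\sum_b\Phi_b^2\Big)=o(\pi)\quad\text{for all }\kappa>0,\tag{1}$$
where $\Phi_a$ bounds the derivatives of the log-density of the pair $a$. This forces finite fourth moments and $n\pi/\log n\to\infty$.

The method is meant for large $d$, but the theorem fixes $d$. For growing $d$, Proposition 6 of MKR gives consistency in a Gaussian model with a fixed number of parameters. Other limit theorems for subsampled composite likelihoods also fix the number of parameters. These include Dillon and Lebanon (2010), Alfonzetti et al. (2023) for stochastic gradients, Bevilacqua et al. (2026) for weakly dependent random fields, and Wang et al. (2026) for probit networks.

We let both $d$ and the number of parameters grow. Consider, for instance, a one-factor model for $d$ binary variables. We obtain uniform consistency of all $2d$ estimates as soon as
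$$\min(n,n\pi d)/\log d\to\infty .$$
If also $\pi d\to0$, each estimate is asymptotically normal with the variance given by $S^{-1}$. Thus slightly more than $d\log d$ terms suffice, whereas $n\pi\to\infty$ requires more than $d^2$. In a fixed model, our results replace (1) by $n\pi\to\infty$.

The proofs build on three existing ideas.

- Conditioning on the data to exploit the independence of the sampling is standard for incomplete U-statistics (Janson, 1984; Chen and Kato, 2019).
- Replacing the terms that involve one parameter by their expectations is the leave-one-out method of Chen et al. (2019). Gao et al. (2023) developed it into a central limit theorem for the Bradley–Terry model; see also Han et al. (2026). In that model the terms are independent and concave. Here they are neither.
- A fixed-point argument under a row-sum bound on the inverse Hessian appears in Ravikumar et al. (2011).

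## 2 Framework and assumptions

Limits are taken as $n\to\infty$. Everything may depend on $n$, except the constants $s,K\ge1$ and $r>0$ below.

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbf R^d$, and let $\mathcal A$ be a set of $A$ pairs of variables. The pair $a$ has log-density $\ell_a(x;\theta)$, where $\theta\in\Theta\subset\mathbf R^q$ has true value $\theta_0$. For $\theta\ne\theta_0$, these densities need not be the margins of a joint law. Let $W_{ia}$ be i.i.d. Bernoulli variables with parameter $\pi\in(0,1]$, independent of the data. Put
$$L_n^{\rm RPL}(\theta)=\frac1{n\pi}\sum_{i=1}^n\sum_{a\in\mathcal A}W_{ia}\ell_a(X_i;\theta),\qquad L^{\rm PL}(\theta)=\sum_{a\in\mathcal A}\mathrm E[\ell_a(X_1;\theta)-\ell_a(X_1;\theta_0)].$$
The estimator $\hat\theta$ is any global maximizer of $L_n^{\rm RPL}$ over a compact set $\Lambda\subset\Theta$.

Let $\dot\ell_a$ and $\ddot\ell_a$ be the gradient and Hessian of $\ell_a(X_1;\cdot)$ at $\theta_0$. Define
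$$S=\sum_a\mathrm E\,\dot\ell_a\dot\ell_a^\top,\qquad C=\sum_{a\ne b}\mathrm E\,\dot\ell_a\dot\ell_b^\top,\qquad Z=\nabla L_n^{\rm RPL}(\theta_0).$$

Suppose that $\ell_a$ depends only on the coordinates of $\theta$ in a set $I_a$. Let $\mathcal A_k=\{a:k\in I_a\}$ and $N_k=|\mathcal A_k|\ge1$. Write $D=\operatorname{diag}(N_1,\dots,N_q)$, $N_{\min}=\min_kN_k$, and
$$m=n\pi N_{\min},\qquad \nu=\min(n,m),\qquad\lambda=\log(2q).$$
The number $\nu$ acts as an effective sample size. We write $\|h\|_D^2=h^\top Dh$, and similarly for $D^{-1}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Assumption 1.**

(i) $1\le|I_a|\le s$. The set $\Theta$ is a product of compact intervals of length at most $K$. Moreover, $\theta_0+[-r,r]^q\subset\Lambda$ and $\Lambda+[-r,r]^q\subset\Theta$.

(ii) The partial derivatives of $\ell_a(x;\cdot)$ of orders one to three exist and are bounded on $\Theta$ by an envelope $\Phi_a(x)$. The variables $\Phi_a(X_1)^2$ have means at most $K$ and are uniformly integrable over $a$ and $n$.

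(iii) $\mathrm E\,\dot\ell_a=0$ and $\mathrm E\,\ddot\ell_a=-\mathrm E\,\dot\ell_a\dot\ell_a^\top$.

**Assumption 2.** (i) $L^{\rm PL}(\theta)\le-\|\theta-\theta_0\|_D^2/K$ on $\Theta$. (ii) $\|S^{-1}D\|_\infty\le K$.

Assumption 2(i) quantifies identifiability. It follows from the pairwise strong concavity used by MKR for their Proposition 6. A Taylor expansion at $\theta_0$ and the envelope bound give
$$D/K\preceq S\preceq sKD.\tag{2}$$

In the usual models, Assumption 2(ii) is redundant. Call coordinate $k$ a *pair parameter* if $N_k=1$. Call it a *variable parameter* if $\mathcal A_k$ consists of the $d-1$ pairs containing one given variable. Call it a *shared parameter* if $N_k\ge A/K$.

**Proposition 1.** *If every coordinate is of one of these three types, then Assumptions 1 and 2(i) imply Assumption 2(ii), with a larger constant $K$.*

Say that $a$ and $b$ belong to the same *class* if $I_a=I_b$. Let $\Psi^2$ be the maximum of $|\mathcal C|^{-1}\sum_{a\in\mathcal C}\Phi_a^2$ over the classes $\mathcal C$.

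**Assumption 3.** $\nu/\lambda\to\infty$ and, for every $\epsilon>0$,
$$n\pi\sum_aP\big(\Phi_a(X_1)^2>\epsilon m/\lambda\big)+nP\big(\Psi(X_1)^2>\epsilon n/\lambda\big)\to0.$$

**Proposition 2.** *Under Assumption 1, each of the following implies Assumption 3.*

(i) *$A=O(N_{\min})$ and $\nu\to\infty$.*

(ii) *The envelopes are uniformly bounded and $\nu/\lambda\to\infty$.*

(iii) *For a fixed $\alpha>0$, $\max_a\mathrm E\exp\{(\Phi_a(X_1)/K)^\alpha\}\le2$ and $\nu/(\log d)^{1+2/\alpha}\to\infty$.*

Case (i) places no restriction on $d$.

## 3 Asymptotic results

Let $u\in\mathbf R^q$ be deterministic, with $\|u\|_1=1$.

**Theorem 1.** *Under Assumptions 1–3, the maximizer $\hat\theta$ is unique with probability tending to one, and*
$$\|\hat\theta-\theta_0\|_\infty=O_P\big(\sqrt{\lambda/\nu}\big),\qquad\|\hat\theta-\theta_0-S^{-1}Z\|_\infty=O_P(\lambda/\nu),$$
$$u^\top(\hat\theta-\theta_0)=u^\top S^{-1}Z+O_P(1/\nu).\tag{3}$$

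The remainder in (3) has no logarithmic factor. This allows asymptotic normality to hold down to the threshold of uniform consistency. Put
$$V=\operatorname{Var}(S^{-1}Z)=\frac{S^{-1}}{n\pi}+\frac{S^{-1}CS^{-1}}n,\qquad\sigma^2=u^\top Vu,\qquad G=\sum_au^\top S^{-1}\dot\ell_a .$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\nu\sigma\to\infty$. Then $u^\top(\hat\theta-\theta_0)/\sigma\to N(0,1)$ in distribution if and only if*
$$\mathrm E\,G^2\mathbf 1\{|G|>\epsilon n\sigma\}=o(n\sigma^2)\quad\text{for all }\epsilon>0.\tag{4}$$
*Condition (4) holds if the envelopes are uniformly bounded, or if $\liminf n\sigma^2>0$.*

Wang et al. (2026) use a condition similar to $\nu\sigma\to\infty$ in their fixed-dimensional model.

The next theorem removes $C$, and with it the trivariate and four-variate margins. Let $N(u)=1/(u^\top S^{-1}u)$. By (2), $N(u)\asymp N_k$ when $u$ is the $k$th coordinate vector.

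**Theorem 3.** *Suppose that Assumptions 1–3 hold and*
$$\pi N(u)\to0,\qquad n\pi N_{\min}^2/N(u)\to\infty.\tag{5}$$
*Then, in distribution,*
$$\frac{\sqrt{n\pi}\;u^\top(\hat\theta-\theta_0)}{\sqrt{u^\top S^{-1}u}}\to N(0,1).$$
*The same holds with $S$ replaced by $\widehat S=-\nabla^2L_n^{\rm RPL}(\hat\theta)$, which uses only the sampled terms.*

When $N_{\min}\asymp d$, condition (5) reads $\pi d\to0$ and $n\pi d\to\infty$ for a variable parameter. For a shared parameter it reads $\pi d^2\to0$ and $n\pi\to\infty$.

Outside (5), Theorem 2 still yields confidence intervals, by the grouping method of Ibragimov and Müller (2010). Split the observations into a fixed number $J\ge2$ of equal groups and estimate $u^\top\theta_0$ in each. The hypotheses are unchanged when $n$ is replaced by $n/J$. The Student statistic of these independent estimates therefore converges to $t_{J-1}$.

**Corollary 1.** *Consider a fixed model with $\theta_0$ interior to $\Lambda$, $S$ nonsingular, and Assumption 1(iii) satisfied. Suppose that $\dot\ell_a$ and $\ddot\ell_a$ are square integrable, and that the third derivatives have a square integrable envelope near $\theta_0$. If $n\pi\to\infty$ and $\pi\to\pi_0\in[0,1]$, then every consistent sequence of maximizers satisfies*
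$$\sqrt{n\pi}\,(\hat\theta-\theta_0)\to N\big(0,\,S^{-1}+\pi_0S^{-1}CS^{-1}\big).$$

Together with the consistency proved by MKR, this gives their Theorems 1 and 3, without condition (1). The last theorem treats all the coordinates in a set of arbitrary size at once.

**Theorem 4.** *Suppose that Assumptions 1 and 2 and the moment bound of Proposition 2(iii) hold, and that $\nu/\{\log(nd)\}^{5+2/\alpha}\to\infty$. Let $\mathcal K$ be a set of at least two coordinates with $\nu V_{kk}\ge1/K$ for $k\in\mathcal K$. Then*
$$\sup_{\mathcal R}\big|P\big((\hat\theta-\theta_0)_{\mathcal K}\in\mathcal R\big)-N(0,V_{\mathcal K\mathcal K})(\mathcal R)\big|\to0,$$
*where $\mathcal R$ ranges over products of closed intervals.*

If $\pi\le1/2$ and $\pi N_{\min}=O(1)$, then $\nu V_{kk}$ is bounded below for all coordinates with $N_k=O(N_{\min})$. This follows from (2) and (A4).

## 4 Examples and sharpness

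The assumptions cover the three count models used by MKR, as well as their binary analogues.

**Proposition 3.** *Let $d\ge3$ and let $\mathcal A$ contain all pairs. Consider a Gaussian copula with Poisson or Bernoulli margins and $d$ unknown means. Let the correlations be of one of three forms:*

- *unstructured;*
- *blockwise exchangeable, with every correlation parameter shared;*
- *one-factor, that is, $\rho_{jj'}=\beta_j\beta_{j'}$.*

*Let the means, correlations and loadings range over fixed compact intervals inside their open domains, the domain of a loading being $(0,1)$. Let $\Lambda$ satisfy Assumption 1(i). Then Assumptions 1 and 2 hold. The envelopes are bounded for Bernoulli margins. For Poisson margins they satisfy the moment bound of Proposition 2(iii) for some $\alpha>0$.*

In the next proposition $d\to\infty$, all pairs are used, and $\Theta$ and $\Lambda$ are products of fixed intervals satisfying Assumption 1(i).

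**Proposition 4.**

(i) *Let the variables be independent Bernoulli with unknown means, all equal to $1/2$, and let $\Lambda=[1/4,3/4]^d$. If $\nu=O(\log d)$, there is $\epsilon>0$ such that some maximizer has $\|\hat\theta-\theta_0\|_\infty\ge\epsilon$ with probability at least $1/2-o(1)$.*

(ii) *Let the variables be independent $N(\mu_j,v)$ with all $d+1$ parameters unknown, and true values $\mu_j=0$, $v=1$. Let $u$ select $v$, and let $\nu/(\log d)^3\to\infty$. Then $(\hat v-1)/\sigma\to N(0,1)$ if and only if $\nu\sigma\to\infty$, that is, $\nu/d\to\infty$.*

(iii) *Let the variables be jointly Gaussian with standard margins and an unknown common correlation, whose true value $\rho_0\in(0,1)$ is fixed. Let $n\pi d^2\to\infty$. Then $\sqrt{n\pi S}\,(\hat\rho-\rho_0)\to N(0,1)$ if and only if $\pi d^2\to0$.*

Part (i) shows that the threshold $\nu/\lambda\to\infty$ for uniform consistency cannot be lowered. Part (ii) is a randomized form of the example of Neyman and Scott (1948). It shows that $\nu\sigma\to\infty$ and the second condition in (5) cannot be weakened. Part (iii) uses the model of Cox and Reid (2004) and does the same for the first condition in (5). It agrees with Table S1 of MKR, where coverage falls to about $0.86$ at $d=50$ and $\pi=0.01$, that is, at $\pi A\approx12$.

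We do not claim that the powers of the logarithm in Proposition 2(iii) and Theorem 4 are optimal.

## A Proofs of the theorems

Translate the parameter so that $\theta_0=0$. The letter $c$ denotes constants depending only on $s,K,r$, and on $\alpha$ or the fixed intervals where these appear. For a symmetric matrix $\Gamma$, let $\|\Gamma\|_*$ be the spectral norm of $D^{-1/2}\Gamma D^{-1/2}$. It equals the spectral radius of $D^{-1}\Gamma$, so
$$\|\Gamma\|_*\le\|D^{-1}\Gamma\|_\infty.\tag{A1}$$

By Assumption 3, there are levels $B$ and $B'$ with $B^2=o(m/\lambda)$, $B'^2=o(n/\lambda)$ and
$$n\pi\sum_aP(\Phi_a(X_1)>B)+nP(\Psi(X_1)>B')\to0.\tag{A2}$$
Let $T_{ia}=\mathbf 1\{\Phi_a(X_i)\le B,\ \Psi(X_i)\le B'\}$. Define
$$\varphi_{ia}=T_{ia}\Phi_a(X_i),\qquad\ell_{ia}(h)=T_{ia}[\ell_a(X_i;h)-\ell_a(X_i;0)],$$
$$\omega_{ia}=\frac{W_{ia}}{n\pi},\qquad\tilde\omega_{ia}=\omega_{ia}-\frac1n,\qquad M(h)=\sum_{i,a}\omega_{ia}\ell_{ia}(h).$$
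By (A2), with probability tending to one no sampled term is truncated, and then $M=L_n^{\rm RPL}-L_n^{\rm RPL}(0)$. Put
$$\tilde Z=\nabla M(0),\qquad H=-\nabla^2M(0),\qquad U_{kl}=\sum_i\sum_{a\in\mathcal A_k\cap\mathcal A_l}\omega_{ia}\varphi_{ia}.$$
Let $\bar H$ and $\bar U$ be the conditional expectations of $H$ and $U$ given the data. The numbers $N_{kl}=|\mathcal A_k\cap\mathcal A_l|$ satisfy $N_{kl}\le N_l$ and $\sum_lN_{kl}\le sN_k$.

Fix $t\ge1$, and set $\gamma=t+s\log q$ and $\eta=\sqrt{\gamma/\nu}$. Then $\eta\to0$. The statements below hold for $n$ large enough, depending on $t$, while the constants $c$ do not depend on $t$.

**Lemma A.1.** *There are events $\Omega_1\subset\Omega_0$, with $\Omega_0$ determined by the data and $P(\Omega_1)\ge1-ce^{-t}$, for which the following hold.*

(i) *On $\Omega_0$, $n^{-1}\sum_i\sum_{a\in\mathcal B}(\varphi_{ia}+\varphi_{ia}^2)\le c|\mathcal B|$ for every union of classes $\mathcal B$.*

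(ii) *On $\Omega_1$, $\|D^{-1}U\|_\infty\le c$ and $\|D^{-1}\tilde Z\|_\infty+\|D^{-1}(\bar H-S)\|_\infty+\|H-S\|_*\le c\eta$.*

(iii) *On $\Omega_1$, $\|\nabla^2M(h)-\nabla^2M(h')\|_*\le c\|h-h'\|_\infty$ for all $h,h'\in\Theta$.*

(iv) *For every $k$, $\|\tilde Z_k\|_{L^2}+\sum_l\|\bar H_{kl}-S_{kl}\|_{L^2}\le cN_k/\sqrt\nu$.*

Let $r_0\le\min(r,1/2)$ be a sufficiently small positive constant. No constant $c$ will depend on it. Let $\Pi$ be the coordinatewise projection onto $Q=[-r_0,r_0]^q$. By Brouwer's theorem, the map
$$F(h)=\Pi\big(h+S^{-1}\nabla M(h)\big)$$
has a fixed point $\hat h\in Q$. Among several fixed points, we always take the lexicographically smallest.

The next lemma handles the dependence between $\hat h$ and the weights.

**Lemma A.2.** *Let $\Gamma=\sum_{i,a}\tilde\omega_{ia}\Gamma_{ia}$, where the matrix $\Gamma_{ia}$ is a function of $X_i$, vanishes outside $I_a\times I_a$, and has entries bounded in absolute value by $\varphi_{ia}$.*

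(i) *On $\Omega_1$, outside an event of probability at most $ce^{-t}$,*
$$\|D^{-1}\Gamma\hat h\|_\infty\le c\eta(\eta+\|\hat h\|_\infty).$$

(ii) *Let $\Omega\subset\Omega_1$ be any event, and put $\delta^2=\max_l\mathrm E\,\mathbf 1_\Omega\hat h_l^2$. Let $\psi$ be 1-Lipschitz on $[-r_0,r_0]$ with $\psi(0)=0$, acting coordinatewise. Then, for every $k$,*
$$\mathrm E\,\mathbf 1_\Omega|(\Gamma\psi(\hat h))_k|\le cN_k(1/\nu+\delta^2).$$

The last lemma takes the place of concavity.

**Lemma A.3.** *In probability,*
$$\sup_{h\in\Theta\setminus\{0\}}\frac{|M(h)-\tilde Z^\top h-L^{\rm PL}(h)|}{\|h\|_D^2}\to0.$$

### Proof of Theorem 1

*Step 1: uniform bounds.* Put $R=\nabla M(\hat h)-\tilde Z+S\hat h$, so that $\hat h=\Pi S^{-1}(\tilde Z+R)$. Taylor's formula gives
$$R=(S-\bar H)\hat h-(H-\bar H)\hat h+R',\qquad|R_k'|\le s\sum_lU_{kl}\hat h_l^2.\tag{A3}$$
Let $\Omega\subset\Omega_1$ be the event on which the bound of Lemma A.2(i) holds for $\Gamma=H-\bar H$. Then $P(\Omega)\ge1-ce^{-t}$. On $\Omega$, Lemma A.1(ii) and (A3) give
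$$\|D^{-1}R\|_\infty\le c(\eta^2+\|\hat h\|_\infty^2).$$
By Assumption 2(ii), for a constant $c_1$ not depending on $r_0$,
$$\|\hat h\|_\infty\le\|S^{-1}(\tilde Z+R)\|_\infty\le c_1(\eta+\|\hat h\|_\infty^2).$$
Take $r_0\le1/(2c_1)$. All three members are then at most $2c_1\eta$, which is less than $r_0$ for large $n$. The projection is therefore inactive. On $\Omega$ we obtain
$$\hat h=S^{-1}(\tilde Z+R),\qquad\nabla M(\hat h)=0,\qquad\|\hat h\|_\infty\le c\eta,\qquad\|D^{-1}R\|_\infty\le c\eta^2.$$

*Step 2: removal of the logarithm.* Let $\delta^2=\max_l\mathrm E\,\mathbf 1_\Omega\hat h_l^2$. We claim that
$$\mathrm E\,\mathbf 1_\Omega|R_k|\le cN_k(1/\nu+\delta^2).$$
For the first term of (A3), use the Cauchy–Schwarz inequality and Lemma A.1(iv). For the second, use Lemma A.2(ii) with $\psi(y)=y$. For $R'$, write $U=\bar U+(U-\bar U)$. Lemma A.1(i) gives $\bar U_{kl}\le cN_{kl}$ on $\Omega$, and Lemma A.2(ii) applies to $\Gamma=U-\bar U$ with $\psi(y)=y^2$. This proves the claim.

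Since $|R_k|\le cN_k\eta^2$ on $\Omega$, it follows that $\mathrm E\,\mathbf 1_\Omega R_k^2\le cN_k^2\eta^2(1/\nu+\delta^2)$. Minkowski's inequality and Assumption 2(ii) now give
$$\delta\le K\max_k\frac{\|\tilde Z_k\|_{L^2}+\|\mathbf 1_\Omega R_k\|_{L^2}}{N_k}\le c\nu^{-1/2}+c\eta(\nu^{-1/2}+\delta).$$
As $\eta\to0$, we get $\delta^2\le c/\nu$. Since $\|DS^{-1}u\|_1\le K$, the claim yields $\mathrm E\,\mathbf 1_\Omega|u^\top S^{-1}R|\le c/\nu$.

*Step 3: $\hat h$ is the global maximizer.* Work on $\Omega$. For $h\in\Lambda$, the vector $w=h-\hat h$ lies in $\Theta$, and
$$M(h)-M(\hat h)=\int_0^1(1-y)\,w^\top\nabla^2M(\hat h+yw)\,w\,dy.$$
By Lemma A.1(iii), replacing $\hat h+yw$ by $yw$ changes the integral by at most $c\eta\|w\|_D^2$. The new integral equals $M(w)-\tilde Z^\top w$. Lemma A.3 and Assumption 2(i) give, uniformly in $h\in\Lambda$,
$$M(h)-M(\hat h)\le-\big(1/K-c\eta-o_P(1)\big)\|w\|_D^2.$$
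Hence, with probability at least $1-ce^{-t}-o(1)$, the event $\Omega$ holds, $\tilde Z=Z$, and $\hat h$ is the only maximizer of $L_n^{\rm RPL}$ on $\Lambda$. For fixed $t$ we have $\eta^2=O(\lambda/\nu)$. Since $t$ is arbitrary, all the assertions follow. $\square$

### Proof of Theorem 2

Put $g_a(x)=u^\top S^{-1}\nabla\ell_a(x;0)$. Then $u^\top S^{-1}Z=\sum_i(\xi_i+\zeta_i)$, where
$$\xi_i=\frac1n\sum_ag_a(X_i),\qquad\zeta_i=\sum_a\tilde\omega_{ia}g_a(X_i).$$
The pairs $(\xi_i,\zeta_i)$ are i.i.d., with centered and uncorrelated components. Writing $\tau^2=u^\top S^{-1}u/(n\pi)$, we find
$$\sigma^2=\mathrm E\,G^2/n+(1-\pi)\tau^2.\tag{A4}$$
We have $|g_a|\le b_a\Phi_a$ with $b_a=\sum_{k\in I_a}|(S^{-1}u)_k|$. Assumption 2(ii) and (2) give
$$\sum_ab_a\le K,\qquad\max_ab_a\le K/N_{\min},\qquad\sum_ab_a^2\le sK\,u^\top S^{-1}u.\tag{A5}$$

Say that a variable $Y$ has the Lindeberg property if $n\,\mathrm E\,Y^2\mathbf 1\{|Y|>\epsilon\sigma\}=o(\sigma^2)$ for all $\epsilon>0$. The property passes to sums and differences, because
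$$(x+y)^2\mathbf 1\{|x+y|>2\epsilon\}\le4x^2\mathbf 1\{|x|>\epsilon\}+4y^2\mathbf 1\{|y|>\epsilon\}.\tag{A6}$$

We show that $\zeta_1$ has it. Fix $B_0$, and write $\zeta_1=\zeta'+\zeta''$, where $\zeta'$ collects the terms with $\Phi_a(X_1)\le B_0$. By (A4) and (A5),
$$n\,\mathrm E\,\zeta''^2\le sK\sigma^2\max_a\mathrm E\,\Phi_a^2\mathbf 1\{\Phi_a>B_0\}.$$
Given $X_1$, the variable $\zeta'$ is a sum of independent centered terms bounded by $KB_0/m$. Its conditional variance $v$ is at most $K^2B_0^2/(nm)$. Its conditional fourth moment is at most $3v^2+(KB_0/m)^2v$. Therefore
$$\mathrm E\,\zeta'^4\le4(KB_0/\nu)^2\,\mathrm E\,\zeta'^2.\tag{A7}$$
Since $n\,\mathrm E\,\zeta'^2\le\sigma^2$ and $\nu\sigma\to\infty$, the variable $\zeta'$ has the Lindeberg property. Now use (A6) and let $B_0\to\infty$. Uniform integrability gives the property for $\zeta_1$.

Thus $\xi_1+\zeta_1$ has the property if and only if $\xi_1$ has it, and the latter is condition (4). The $n$ summands have equal variances, so the Lindeberg–Feller theorem shows that (4) is equivalent to $u^\top S^{-1}Z/\sigma\to N(0,1)$. The remainder in (3) is $o_P(\sigma)$, which proves the equivalence.

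Finally, $G^2\le K\sum_ab_a\Phi_a^2$. Hence $G^2$ is uniformly integrable, and it is bounded when the envelopes are. As $n\sigma\ge\nu\sigma\to\infty$, both sufficient conditions follow. $\square$

### Proof of Theorem 3

By (2), $N(u)\ge N_{\min}/K$. So $\pi N_{\min}\to0$, and $\nu=m$ for large $n$. Also $n\tau^2=1/(\pi N(u))\to\infty$, while $\mathrm E\,G^2\le K^3$. By (A4), $\sigma/\tau\to1$ and $n\sigma^2\to\infty$. Moreover,
$$(\nu\tau)^2=n\pi N_{\min}^2/N(u)\to\infty .$$
Theorem 2 gives the first assertion.

Lemma A.1(ii)–(iii) and Theorem 1 give $\|\widehat S-S\|_*=o_P(1)$. By (2), $\widehat S$ then lies between $(1-o_P(1))S$ and $(1+o_P(1))S$. Hence $u^\top\widehat S^{-1}u/u^\top S^{-1}u\to1$ in probability. $\square$

### Proof of Corollary 1

Discard the pairs whose density does not depend on $\theta$. Replace $\Theta$ by a small cube centered at $\theta_0$, and $\Lambda$ by the concentric cube of half the size. Taylor's formula gives Assumptions 1 and 2, and Proposition 2(i) gives Assumption 3. With probability tending to one, a consistent maximizer lies in the smaller cube and so equals the unique maximizer there.

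We have $\nu\ge n\pi$ and $n\pi\sigma^2\to u^\top(S^{-1}+\pi_0S^{-1}CS^{-1})u$. If this limit is positive, Theorem 2 applies. If it is zero, (3) gives $\sqrt{n\pi}\,u^\top(\hat\theta-\theta_0)\to0$ in probability. The Cramér–Wold device concludes. $\square$

### Proof of Theorem 4

We use two results from Chernozhukov et al. (2023, Theorem 3.1 and Lemma 3.1 of the arXiv version). Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbf R^p$, $p\ge2$, whose coordinate variances are bounded below. Suppose that $\mathrm E\,e^{|Y_{1k}|/B_n}\le2$ and $\mathrm E\,Y_{1k}^4\le cB_n^2$, with $B_n\ge1$.

- Uniformly over rectangles, the law of $n^{-1/2}\sum_iY_i$ is within $O(\{B_n^2\log^5(pn)/n\}^{1/4})$ of the centered Gaussian law with the same covariance.
- Convergence to zero of this distance is preserved when the vector is perturbed by $o_P(1/\sqrt{\log p})$ in sup norm.

For $k\in\mathcal K$, define $g_a$ and $b_a$ as in the proof of Theorem 2, with $u$ the $k$th coordinate vector. Any centered functions $\bar g_a$ with $\mathrm E\,\bar g_a^2\le\kappa b_a^2$ satisfy, by (A5),
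$$\operatorname{Var}\sum_{i,a}\omega_{ia}\bar g_a(X_i)\le\frac{\kappa\sum_ab_a^2}{n\pi}+\frac{\kappa(\sum_ab_a)^2}n\le\frac{2K^2\kappa}\nu.\tag{A8}$$
Let $B_0=K\{4\log(nd)\}^{1/\alpha}$, so that $\mathrm E\,\Phi_a^2\mathbf 1\{\Phi_a>B_0\}\le c(nd)^{-2}$. Let $g_a^\flat$ be $g_a\mathbf 1\{\Phi_a\le B_0\}$ minus its mean, and put
$$Y_{ik}=\sqrt{n\nu}\sum_a\omega_{ia}g_a^\flat(X_i).$$
Then $\sqrt\nu\,(S^{-1}Z)_{\mathcal K}=n^{-1/2}\sum_iY_i+\Delta$. By (A8) and $q\le sd^2$, we have $\mathrm E\|\Delta\|_2^2\le c/n^2$. The variances $\mathrm E\,Y_{1k}^2$ are therefore bounded below, and (A8) bounds them above.

Take $B_n=c_2B_0\sqrt{n/\nu}$ with $c_2$ large. Split $\omega_{ia}=1/n+\tilde\omega_{ia}$, and recall that $|g_a^\flat|\le2B_0b_a$. The first part of $\sum_a\omega_{1a}g_a^\flat$ is bounded by $2KB_0/n$. The second obeys (A7) with $2B_0$ in place of $B_0$. The two parts are uncorrelated, so $\mathrm E\,Y_{1k}^4\le cB_n^2$.

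Next, $|Y_{1k}|/B_n\le\sum_aW_{1a}y_a$, where $y_a=2\nu b_a/(c_2n\pi)\le1$. Hence
$$\mathrm E\,e^{|Y_{1k}|/B_n}\le\exp\Big(2\pi\sum_ay_a\Big)\le e^{4K/c_2}\le2.$$
The Gaussian approximation error is thus $O(\{B_0^2\log^5(qn)/\nu\}^{1/4})=o(1)$.

By Theorem 1, $\sqrt\nu\,(\hat\theta-\theta_0)_{\mathcal K}$ differs from $n^{-1/2}\sum_iY_i$ by $O_P(\lambda/\sqrt\nu+1/n)=o_P(\lambda^{-1/2})$ in sup norm. It remains to compare the two Gaussian laws. Take a centered Gaussian pair $(Y^*,\Delta^*)$ with the covariance of $(n^{-1/2}\sum_iY_i,\Delta)$. Then $Y^*+\Delta^*\sim N(0,\nu V_{\mathcal K\mathcal K})$ and $\|\Delta^*\|_\infty=O_P(1/n)$. Two applications of the perturbation result finish the proof. $\square$

## B Proofs of the propositions

### Proof of Proposition 1

Assign one type to each coordinate. Let $Sh=Dy$ with $\|y\|_\infty\le1$. We must show that $\|h\|_\infty\le c$. By (2),
$$\|h\|_D\le K\|y\|_D\le K\sqrt{sA}.$$
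This bounds the shared coordinates of $h$.

Let $P_a$ be the set of pair parameters of $a$. By (2), $S_{P_aP_a}\succeq I/K$. The equations indexed by $P_a$ therefore express $h_{P_a}$ as a linear function of $y_{P_a}$ and $h_{I_a\setminus P_a}$, with bounded coefficients.

Eliminating these coordinates leaves a system whose $k$th right-hand side is $O(N_k)$. Its matrix is a Schur complement of $S$, so it dominates the corresponding block of $D/K$. It is also a sum over $a$ of matrices with bounded entries, supported on $(I_a\setminus P_a)^2$.

Let $h_{(j)}$ collect the variable parameters of variable $j$. The corresponding equations give
$$\frac{d-1}K\|h_{(j)}\|_2\le cd+c\sum_{j'\ne j}\|h_{(j')}\|_2\le cd+c\|h\|_D\le cd.$$
The variable coordinates are thus bounded, and hence so are the pair coordinates. $\square$

### Proof of Proposition 2

(i) Here $q\le sA/N_{\min}$ is bounded, and so is the number of classes. Hence $\Psi^2$ is uniformly integrable. Also $n\pi A=O(m)$. Both terms in Assumption 3 vanish, because $yP(Y>y)\to0$ as $y\to\infty$, uniformly over any uniformly integrable family.

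(ii) Both probabilities are zero for large $n$.

(iii) We have $\lambda\le c\log d$, $n\pi\le m$ and $\Psi\le\max_a\Phi_a$. Each term is therefore at most $2yd^2\exp\{-\kappa(y/\log d)^{\alpha/2}\}$, where $y\in\{m,n\}$ and $\kappa>0$ depends on $\epsilon$. Write $y=w(\log d)^{1+2/\alpha}$, so that $w\to\infty$. The logarithm of the bound is at most $\log w+(c-\kappa w^{\alpha/2})\log d$, which tends to $-\infty$. $\square$

### Proof of Proposition 3

Let $f(x,y;\vartheta)$ be the bivariate probability mass function, where $\vartheta=(\mu,\mu',\rho)$ ranges over a fixed compact box.

*Envelopes.* Each cell probability is positive and smooth in $\vartheta$. This settles the Bernoulli case, and the cell $(0,0)$ in the Poisson case.

For the other cells, let $p_\mu$ and $F_\mu$ be the Poisson mass and distribution functions. Then
$$f(x,y;\vartheta)=p_\mu(x)p_{\mu'}(y)\int_0^1\!\!\int_0^1e^{Q_\rho(z,z')}\,dv\,dv'.$$
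Here $z$ is the standard normal quantile of $w=(1-v)F_\mu(x-1)+vF_\mu(x)$, and $z'$ is defined likewise. The function $Q_\rho$ is the Gaussian log-copula density, a quadratic polynomial with coefficients smooth in $\rho$.

We have $\partial_\mu F_\mu(x)=-p_\mu(x)$ and $|\partial_\mu^kp_\mu(x)|\le c(1+x)^kp_\mu(x)$. Also $p_\mu(x)\le c(1+x)\min\{F_\mu(x),1-F_\mu(x)\}$. Consequently, for $1\le k\le3$,
$$|\partial_\mu^kw|\le c(1+x)^k\min(w,1-w)\le c(1+x)^ke^{-z^2/2}.$$
The $k$th derivative of the normal quantile function is a polynomial in $z$ times $e^{kz^2/2}$. By the chain rule, $|\partial_\mu^kz|$ is bounded by a polynomial in $x$ and $|z|$.

If $x\ge1$, then $\min(w,1-w)\ge\min\{p_\mu(0),p_\mu(x+1)\}$, whence $|z|\le c(1+x)$. If $x=0$ and $y\ge1$, then $|z|\le c+\sqrt{2\log(1/v)}$ and $e^{Q_\rho}\le ce^{z'^2/2}$. The same bounds hold with the two variables exchanged. Differentiation under the integral is thus justified.

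It follows that each derivative of $f$ of order at most three, divided by $f$, is bounded by the conditional mean, given the cell, of a polynomial in $x,y,|z|,|z'|$. Only the case $x=0$, $y\ge1$ and its mirror image need comment. Given $z'$, the variable $z$ is then $N(\rho z',1-\rho^2)$ conditioned to lie below a bounded threshold. Its $k$th absolute moment is at most $c_k(1+|z'|)^k$.

The derivatives of $\log f$ are therefore bounded by $c(1+x+y)^p$ for a fixed $p$. The map from $\theta$ to $\vartheta$ is polynomial, so the same holds for $\ell_a$. Poisson variables have exponential moments, and we may take $\alpha=1/p$. Since $f\le\{p_\mu(x)p_{\mu'}(y)\}^{1/2}$, the series $\sum f=1$ can be differentiated termwise. This gives Assumption 1(iii).

*Identifiability.* The margins determine $\mu$ and $\mu'$. The derivative $\partial_\rho f(0,0)$ is a value of the bivariate normal density, hence positive, so $\rho$ is determined too. Likewise, if $h^\top\nabla f\equiv0$, then summing over $y$ or over $x$ gives $h_1=h_2=0$, and the cell $(0,0)$ gives $h_3=0$.

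The Fisher information is thus nonsingular. By the bounds above, it is continuous, as is the Kullback–Leibler divergence. Taylor's formula near the diagonal, and compactness away from it, show that the divergence is at least $\|\vartheta-\vartheta_0\|_2^2/c$.

Summing over pairs gives Assumption 2(i) for the first two structures. For the third, put $g_j=\log(\beta_j/\beta_{0j})$. Then
$$c\sum_{j<j'}(\beta_j\beta_{j'}-\beta_{0j}\beta_{0j'})^2\ge\sum_{j<j'}(g_j+g_{j'})^2\ge(d-2)\sum_jg_j^2\ge(d-2)\|\beta-\beta_0\|_2^2.$$
Proposition 1 gives Assumption 2(ii). $\square$

### Proof of Proposition 4

Let $w_{ij}=\sum_{a\ni j}W_{ia}$, $w_j=\sum_iw_{ij}$ and $w=\sum_jw_j$.

(i) The $j$th estimate is $\sum_iw_{ij}X_{ij}/w_j$, clipped to $[1/4,3/4]$. It is arbitrary if $w_j=0$. Let $k_j$ be the number of indices $i$ with $w_{ij}>0$. Then $\mathrm E\,k_j\le\nu$. By Markov's inequality, applied twice, at least $d/2$ indices $j$ have $k_j\le4\nu$ with probability at least $1/2$.

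Condition on the weights and take such a $j$. The weighted mean is at least $1/2+\epsilon$ if the $\lceil2\epsilon k_j\rceil$ heaviest observations equal one and the remaining centered sum is nonnegative. This has probability at least $2^{-8\epsilon\nu-2}$, which is at least $d^{-1/2}/4$ for a small fixed $\epsilon\le1/4$. These events are conditionally independent over $j$. One of them therefore occurs with conditional probability tending to one.

(ii) The envelopes are quadratic, the Kullback–Leibler divergence is quadratically bounded below on compact sets, and $S$ is diagonal. So Assumptions 1–3 hold, with $\alpha=1$. Direct calculation gives
$$Y:=u^\top S^{-1}Z=\frac1{md}\sum_{i,j}w_{ij}(X_{ij}^2-1),\qquad\sigma^2=\frac{2\{1+(d-2)\pi\}}{md}\asymp\frac1{\nu d}.$$
Here $G=d^{-1}\sum_j(X_{1j}^2-1)$. Thus $\mathrm E\,G^4\le c(\mathrm E\,G^2)^2\le c(n\sigma^2)^2$, which implies (4). Sufficiency follows from Theorem 2.

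For necessity, note that by Theorem 1 the maximizer is interior with probability tending to one. The score equations then give
$$\hat v-1=\frac{md}wY-\frac1w\sum_jw_j\hat\mu_j^2,\qquad\hat\mu_j=\frac1{w_j}\sum_iw_{ij}X_{ij}.$$
Chernoff's inequality gives $\max_j|w_j/m-1|\to0$ in probability. Given the weights, these weighted means are independent centered normal variables, with variances
$$\sum_iw_{ij}^2/w_j^2\ge\max(1/w_j,1/n).$$
The subtracted term is therefore at least $(1-o_P(1))/\nu$.

If $\nu\sigma\le\kappa$ along a subsequence, then $(\hat v-1)/\sigma\le Y/\sigma-1/\kappa+o_P(1)$ along it. The variables $Y/\sigma$ have mean zero and variance one, so they are tight and all their weak limits are centered. Hence $(\hat v-1)/\sigma$ cannot converge to $N(0,1)$.

(iii) Assumptions 1 and 2 hold as in (ii), and Proposition 2(i) applies because $N_{\min}=A$. Let $Y_+$ and $Y_-$ be the standardized sum and difference of a pair. Its score is
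$$\frac{Y_+^2-1}{2(1+\rho_0)}-\frac{Y_-^2-1}{2(1-\rho_0)}.$$
For disjoint pairs, the two sums have correlation $2\rho_0/(1+\rho_0)$, and the other cross-correlations vanish. Their scores thus have covariance $2\rho_0^2/(1+\rho_0)^4>0$.

Only $O(d^3)$ couples of pairs overlap, so $C\asymp A^2$, while $S\asymp A$. Hence $\sigma^2\asymp1/\nu$, and Theorem 2 applies. The result follows from $\sigma^2/\tau^2-1=\pi C/S\asymp\pi d^2$. $\square$

## C Proofs of the lemmas in Section A

We use Bernstein's inequality in the following form. Let $Y_j$ be independent and centered, with $\|Y_j\|\le b$. For $y>0$,
$$P\Big(\Big\|\sum_jY_j\Big\|>\sqrt{2vy}+by\Big)\le2pe^{-y}.$$
For Euclidean vectors, this holds with $p=1$ and $v\ge\sum_j\mathrm E\|Y_j\|^2$ (Pinelis, 1994). For symmetric $p\times p$ matrices with the spectral norm, it holds with $v\ge\|\sum_j\mathrm E\,Y_j^2\|$ (Tropp, 2012).

The weights satisfy $|\tilde\omega_{ia}|\le1/(n\pi)$ and $\mathrm E\,\tilde\omega_{ia}^2\le1/(n^2\pi)$. There are at most $q^s$ classes, and $q^se^{-\gamma}=e^{-t}$. For large $n$ we have $B^2\gamma\le m$ and $B'^2\gamma\le n$. In particular, $B\gamma/m\le\eta$ and $B'\gamma/n\le\eta$.

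### Proof of Lemma A.1

For a class $\mathcal C$, the variables $|\mathcal C|^{-1}\sum_{a\in\mathcal C}\varphi_{ia}^2$ are i.i.d. in $i$. They are bounded by $B'^2$, with mean at most $K$ and variance at most $KB'^2$. By Bernstein's inequality, their average exceeds $c$ with probability at most $2e^{-\gamma}$. Let $\Omega_0$ be the event that this happens for no class. Part (i) follows from the Cauchy–Schwarz inequality.

Now let $g_a$ be any functions with $|g_a|\le\Phi_a$, and put $g_{ia}=T_{ia}g_a(X_i)$. We record three bounds.

*Truncation.* The Cauchy–Schwarz inequality and (A2) give
$$\sum_{a\in\mathcal A_k}|\mathrm E\,g_{1a}-\mathrm E\,g_a(X_1)|\le(KN_k)^{1/2}\Big(\frac1{n\pi}+\frac{N_k}n\Big)^{1/2}\le\frac{cN_k}{\sqrt\nu}.\tag{C1}$$

*Data.* For a class $\mathcal C$, the variable $|\mathcal C|^{-1}\sum_{a\in\mathcal C}g_{ia}$ is bounded by $B'$ and has second moment at most $K$. Except with probability $2e^{-\gamma}$,
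$$\Big|\frac1n\sum_i\sum_{a\in\mathcal C}(g_{ia}-\mathrm E\,g_{ia})\Big|\le c|\mathcal C|\eta.\tag{C2}$$
The $L^2$ norm of the left-hand side is at most $c|\mathcal C|/\sqrt n$.

*Sampling.* Let $\mathcal B$ be a union of classes. Given data in $\Omega_0$, except with probability $2e^{-y}$,
$$\Big|\sum_i\sum_{a\in\mathcal B}\tilde\omega_{ia}g_{ia}\Big|\le c\sqrt{\frac{|\mathcal B|y}{n\pi}}+\frac{By}{n\pi}.\tag{C3}$$
For $\mathcal B=\mathcal A_k$ and $y=\gamma$, this bound is at most $cN_k\eta$. The unconditional $L^2$ norm of that sum is at most $cN_k/\sqrt\nu$.

Apply (C1)–(C3) to the first derivatives at zero, and (C1)–(C2) to the second derivatives. Each class has at most $s+s^2$ such derivatives that are nonzero, and each $\mathcal A_k\cap\mathcal A_l$ is a union of classes. With Assumption 1(iii) and a union bound, this proves (iv) and the bounds on $\tilde Z$ and $\bar H-S$ in (ii).

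Taking $g_a=\Phi_a$ in (C3), and using (i), gives $\sum_lU_{kl}\le sU_{kk}\le cN_k$. The $(k,l)$ entry of $\nabla^2M(h)-\nabla^2M(h')$ is at most $sU_{kl}\|h-h'\|_\infty$ in absolute value. So (iii) follows from (A1).

It remains to bound $\|H-\bar H\|_*$. Given data in $\Omega_0$, consider the matrices
$$Y_{ia}=\tilde\omega_{ia}D^{-1/2}\nabla^2\ell_{ia}(0)D^{-1/2}.$$
They are independent and centered, with norm at most $sB/m$. If $\Pi_a$ is the coordinate projection on $I_a$, their conditional second moments satisfy
$$\sum_{i,a}\mathrm E\,Y_{ia}^2\preceq\frac{s^2}{n^2\pi N_{\min}}\sum_{i,a}\varphi_{ia}^2D^{-1/2}\Pi_aD^{-1/2}\preceq\frac cmI.$$
Hence $\|H-\bar H\|_*\le c\eta$, except with probability $2qe^{-\gamma}$. Inequality (A1) bounds $\|\bar H-S\|_*$. Take for $\Omega_1$ the intersection of $\Omega_0$ with the events above. $\square$

### Proof of Lemma A.2

*Step 1: leaving one parameter out.* On $\Omega_1$, Lemma A.1 gives, for $h\in Q$, small $r_0$ and large $n$,
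$$\|S+\nabla^2M(h)\|_*\le c(\eta+r_0)\le1/(2K).$$
By (2), $\|S^{-1}y\|_D\le K\|y\|_{D^{-1}}$ for all $y$. The projection $\Pi$ is 1-Lipschitz for $\|\cdot\|_D$, since $D$ is diagonal. So $F$ is $1/2$-Lipschitz on $Q$ in this norm.

Put
$$E_k(h)=\sum_i\sum_{a\in\mathcal A_k}\tilde\omega_{ia}\ell_{ia}(h).$$
Define $F^k$ and its fixed point $h^k\in Q$ as we defined $F$ and $\hat h$, with $M-E_k$ in place of $M$. Then $h^k$ is measurable for the $\sigma$-field $\mathcal F_k$ generated by the data and the $W_{ia}$ with $a\notin\mathcal A_k$. Set
$$e_k=N_k^{-1/2}\|\nabla E_k(h^k)\|_{D^{-1}},\qquad f_k=N_k^{-1/2}\|\Gamma_{k\cdot}\|_{D^{-1}},$$
where $\Gamma_{k\cdot}$ is the $k$th row of $\Gamma$. Writing $\hat h-h^k=[F(\hat h)-F(h^k)]+[F(h^k)-F^k(h^k)]$, we obtain on $\Omega_1$
$$\|\hat h-h^k\|_D\le2K\sqrt{N_k}\,e_k.\tag{C4}$$

*Step 2: conditional bounds.* Both $e_k$ and $f_k$ are Euclidean norms of sums of the form
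$$N_k^{-1/2}\sum_i\sum_{a\in\mathcal A_k}\tilde\omega_{ia}D^{-1/2}y_{ia}.$$
Here $y_{ia}$ is $\mathcal F_k$-measurable and supported on $I_a$, with entries bounded by $\varphi_{ia}$. Given $\mathcal F_k$, the terms are independent and centered, with norm at most $\sqrt sB/m$. Their second moments add up to at most $s(mnN_k)^{-1}\sum_i\sum_{a\in\mathcal A_k}\varphi_{ia}^2$. Therefore
$$\mathrm E\,e_k^2+\mathrm E\,f_k^2\le c/\nu,\qquad P\Big(\Omega_0\cap\big\{\max_k(e_k+f_k)>c\eta\big\}\Big)\le ce^{-t}.\tag{C5}$$

Next put
$$J_k=\frac{(\Gamma\psi(h^k))_k}{N_k},\qquad p_k^2=\frac1{N_k}\sum_lN_{kl}(h_l^k)^2.$$
The $k$th row of $\Gamma$ involves only pairs in $\mathcal A_k$. So, given $\mathcal F_k$, the variable $J_k$ is a sum of independent centered terms, each bounded by $sB\|h^k\|_\infty/(n\pi N_k)$. On $\Omega_0$,
$$\mathrm E(J_k^2\mid\mathcal F_k)\le\frac s{n^2\pi N_k^2}\sum_l(h_l^k)^2\sum_i\sum_{a\in\mathcal A_k\cap\mathcal A_l}\varphi_{ia}^2\le\frac{cp_k^2}\nu.\tag{C6}$$
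On $\Omega_1$, inequality (C4) and $N_{kl}\le N_l$ give
$$\frac{|(\Gamma\psi(\hat h))_k|}{N_k}\le|J_k|+2Ke_kf_k,\qquad p_k\le\Big(\frac1{N_k}\sum_lN_{kl}\hat h_l^2\Big)^{1/2}+2Ke_k.\tag{C7}$$

*Step 3: proof of (i).* Take $\psi(y)=y$. Apply Bernstein's inequality conditionally on $\mathcal F_k$, and then a union bound. On $\Omega_0$, outside an event of probability at most $2e^{-t}$,
$$|J_k|\le c\eta p_k+c\eta\frac{N_{\min}}{N_k}\|h^k\|_\infty\quad\text{for all }k.$$
By (C4), $\|h^k\|_\infty\le\|\hat h\|_\infty+2Ke_k\sqrt{N_k/N_{\min}}$ on $\Omega_1$. With (C7), this gives $|J_k|\le c\eta(\|\hat h\|_\infty+e_k)$. Part (i) now follows from (C5) and (C7).

*Step 4: proof of (ii).* Note that $J_k=0$ when $p_k=0$, and set $0/0=0$. By the Cauchy–Schwarz inequality and (C5)–(C7),
$$\mathrm E\,\mathbf 1_\Omega|J_k|\le\big(\mathrm E\,\mathbf 1_{\Omega_0}J_k^2/p_k^2\big)^{1/2}\big(\mathrm E\,\mathbf 1_\Omega p_k^2\big)^{1/2}\le c\nu^{-1/2}(\delta+\nu^{-1/2}).$$
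Also $\mathrm E\,e_kf_k\le c/\nu$. Inserting both bounds in (C7) proves (ii). $\square$

### Proof of Lemma A.3

Let $\varrho_a(x;h)$ be $\ell_a(x;h)$ minus its second-order Taylor polynomial at zero. It vanishes when $h_{I_a}=0$. On $\Theta$,
$$|\varrho_a|\le c\Phi_a,\qquad\|\nabla\varrho_a(x;h)\|_1\le c\Phi_a(x)\sum_{l\in I_a}h_l^2.$$
By Assumption 1(iii), $M(h)-\tilde Z^\top h-L^{\rm PL}(h)=\frac12h^\top(S-H)h+\Delta(h)$, where
$$\Delta(h)=\sum_{i,a}\omega_{ia}T_{ia}\varrho_a(X_i;h)-\sum_a\mathrm E\,\varrho_a(X_1;h).$$
On $\Omega_1$, the quadratic term is at most $c\eta\|h\|_D^2$ in absolute value.

Fix $\epsilon>0$. Round each coordinate of $h$ toward zero to a multiple of $\epsilon$, obtaining $z\in\Theta$. The gradient bound and $U_{ll}\le cN_l$ give, on $\Omega_1$,
$$|\Delta(h)-\Delta(z)|\le c\epsilon\|h\|_D^2.$$
Let $J$ be the support of $z$, and put $N_J=\sum_{k\in J}N_k$. Then $N_J\le\|h\|_D^2/\epsilon^2$. Only the pairs in $\mathcal B=\bigcup_{k\in J}\mathcal A_k$ contribute to $\Delta(z)$. This set is a union of classes, and $|\mathcal B|\le N_J$.

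Each coordinate of $z$ takes at most $L=2K/\epsilon+1$ values. Put $\gamma'=\gamma+s\log L$ and $\eta'=\sqrt{\gamma'/\nu}$, so that $\eta'\to0$. Split $\Delta(z)$ into its truncation, data and sampling parts.

- By (C1), the truncation part is at most $cN_J/\sqrt\nu$.
- Apply (C2), with $\gamma'$ in place of $\gamma$, to every class and each of the at most $L^s$ values of $z_{I_a}$. The data part is at most $cN_J\eta'$ for all $z$, except with probability $2e^{-t}$.
- Apply (C3) with $y=|J|\gamma'\le N_J\gamma'/N_{\min}$. This bounds the sampling part by $cN_J\eta'$. At most $(qL)^j$ grid points have $|J|=j$. On $\Omega_0$, the bound therefore holds for all $z$, except with probability $2\sum_{j\ge1}(qLe^{-\gamma'})^j\le4e^{-t}$.

With probability at least $1-ce^{-t}$, the supremum in the lemma is thus at most $c(\eta+\epsilon+\eta'/\epsilon^2)$. Let $n\to\infty$. Since $\epsilon$ and $t$ are arbitrary, the lemma follows. $\square$

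## References

Alfonzetti, G., R. Bellio, Y. Chen, and I. Moustaki (2023). When composite likelihood meets stochastic approximation. arXiv:2310.04165.

Bevilacqua, M., F. Cuevas-Pacheco, and C. Caamaño-Carrillo (2026). Fast stochastic nearest neighbor pairwise composite likelihood for massive spatial datasets. arXiv:2607.06142.

Chen, X. and K. Kato (2019). Randomized incomplete U-statistics in high dimensions. *Annals of Statistics 47*, 3127–3156.

Chen, Y., J. Fan, C. Ma, and K. Wang (2019). Spectral method and regularized MLE are both optimal for top-K ranking. *Annals of Statistics 47*, 2204–2235.

Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2023). High-dimensional data bootstrap. *Annual Review of Statistics and Its Application 10*, 427–449. arXiv:2205.09691.

Cox, D. R. and N. Reid (2004). A note on pseudolikelihood constructed from marginal densities. *Biometrika 91*, 729–737.

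Dillon, J. V. and G. Lebanon (2010). Stochastic composite likelihood. *Journal of Machine Learning Research 11*, 2597–2633.

Gao, C., Y. Shen, and A. Y. Zhang (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Information and Inference 12*, 1073–1140.

Han, R., Y. Luo, and Y. Xu (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Ibragimov, R. and U. K. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics 28*, 453–468.

Janson, S. (1984). The asymptotic distributions of incomplete U-statistics. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 66*, 495–505.

Mazo, G., D. Karlis, and A. Rau (2024). A randomized pairwise likelihood method for complex statistical inferences. *Journal of the American Statistical Association 119*, 2317–2327. Numbering follows the supplement dated April 25, 2023.

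Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability 22*, 1679–1706.

Ravikumar, P., M. J. Wainwright, G. Raskutti, and B. Yu (2011). High-dimensional covariance estimation by minimizing ℓ1-penalized log-determinant divergence. *Electronic Journal of Statistics 5*, 935–980.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Wang, Y., C. Leng, and G. Yin (2026). Scalable composite likelihood inference for directed probit networks. arXiv:2611.19522.
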